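# How well can a recursive algorithm adapt to an optimum with jump Markov sample paths? The exact high-dimensional limit under subquadratic memory

Claude

*Autonomous unpublished manuscript*

**Abstract** A hidden Markov chain switches, as fast as the data arrive, among finitely many unknown vectors in $\mathbb R^d$, which may themselves jump or drift slowly. We find the least mean square tracking error attainable by any algorithm that retains $o(d^2)$ bits, with no limit on computation. The result holds as $d\to\infty$, over horizons proportional to $d$. We assume Gaussian regressors, bounded independent and identically distributed coordinates, a positive transition matrix, and a known observation kernel acting on noisy projections. The least error is given by a self-consistent filtering equation of fixed dimension, and a stochastic approximation algorithm with $O(d)$ work per observation comes arbitrarily close to it. In a symmetric switching regression model without initial information, it follows that no subquadratic-memory algorithm improves on the averaged optimum. For fixed levels and long horizons, the Bayes estimator does. If the levels are known initially, there is a critical rate of change above which that knowledge is necessarily lost.

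**Keywords** Stochastic approximation · Regime switching · Two-time scale · Memory lower bound · Nonlinear filtering

**Mathematics Subject Classification** 62L20 · 60J10 · 93E11 · 94A17

## 1 Introduction

### 1.1 Motivation

Yin, Ion and Krishnamurthy [18] studied stochastic approximation (SA) when a hidden Markov chain moves the optimum much faster than the algorithm adapts. Their main example is the regression $y_n=\varphi_n'x_n^*+\text{noise}$, with $x_n^*$ jumping among finitely many levels. They showed that least mean squares (LMS) iterates approach the average of the levels. They interpreted this as a fundamental barrier, and contrasted it with Bayesian filtering, which can follow the chain but is costly.

Their analysis concerns one family of recursions. It leaves open whether a better recursion of similar cost could cross the barrier, and how much is lost by using SA at all.

We answer these questions in high dimension. We take the defining feature of a recursive method to be that it does not store its data. Learning a $d$-dimensional vector takes order $d$ observations, which occupy order $d^2$ numbers. We therefore admit every algorithm with $o(d^2)$ bits of memory. Under assumptions (A1)–(A3) below, the results are as follows.

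- After $td$ observations, no such algorithm has asymptotic error below a quantity $\mathcal R(S(t))$, where $S(\cdot)$ solves the filtering equation (2.3) (Theorem 2).
- An SA algorithm with step size $\mu=1/d$, which knows the statistical model, comes arbitrarily close to this error (Theorem 1).
- For a symmetric version of the regression in [18], the averaging barrier holds for all such algorithms on this time scale. With fixed levels it can be crossed by using more memory (Theorem 3).

The first two results allow nonlinear observations, such as logistic or one-bit responses, and dependence on several projections of the regressor.

### 1.2 Perspective

*Optimal recursions.* Recursive likelihood methods for Markov-switching models are developed in [9], and LMS with slower switching is analyzed in [19]. Optimized on-line rules and on-line Bayesian approximations appear in [8,15]. Manoel et al. [11] find the performance of the best mini-batch procedure among those that pass on only coordinate marginals. Message passing for Markov signals is proposed in [20]. Our algorithm combines these ideas, and its analysis is a simple instance of state evolution [1]. The main contribution is the converse, which assumes nothing about the form of the algorithm.

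*Context.* Memory lower bounds for learning were obtained by Raz [16] and, for Gaussian regression, by Sharan, Sidford and Valiant [17]. Recent preprints [13,14] show that subquadratic memory forces $\Omega(d\log(1/\epsilon))$ noiseless measurements for accuracy $\epsilon$. The preprint [12] gives polynomial memory bounds for finding a hidden direction. These are order-of-magnitude bounds for a fixed parameter. Here the error itself is identified, for a moving parameter, a general coordinate law and a hidden switching process.

Several tools are borrowed. Posterior replicas, and side information given only to the analyst, are used for memory bounds in [14]. Removing posterior correlations by a weak Gaussian observation is due to Eldan [7]. The conditional central limit argument is that of Diaconis and Freedman [5]. Comparing two expressions for one mutual information is in the spirit of the area arguments in [4].

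### 1.3 Outline

Sect. 2 gives the model, the limit equation and the algorithm. Sect. 3 proves convergence of the algorithm, and Sect. 4 proves the lower bound. Sect. 5 treats switching regression and closes with remarks.

## 2 Problem formulation and stochastic approximation algorithm

A prime denotes transposition, $|\cdot|$ is the Euclidean or Frobenius norm, and $\preceq$ is the order of symmetric matrices. We fix a horizon $T$. Constants $K$ may change from line to line and depend only on $T$ and the model. We write $I(\cdot\,;\cdot)$ for mutual information, $h$ for differential entropy and $\mathrm{KL}$ for relative entropy.

### 2.1 Markov chain and observations

**(A1)** $\{\theta_n\}$ is a stationary Markov chain on $\{1,\dots,m_0\}$ with stationary distribution $\nu$. Every entry of its transition matrix $P$ is at least $p_0>0$.

**(A2)** $a(\cdot)$ is a bounded, càdlàg, mean-square continuous process in $\mathbb R^m$ with $Ea(t)a(t)'=R$ for all $t$. The label $b$ takes finitely many values and may depend on $a(\cdot)$. The pairs $(a_j,b_j)$, $j\le d$, are independent copies of $(a,b)$. The matrix $A_n\in\mathbb R^{d\times m}$ has rows $a_j(n/d)'/\sqrt d$.

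**(A3)** The vectors $\varphi_n\in\mathbb R^d$ and $e_n\in\mathbb R^m$ are standard normal. They, the chain and the pairs in (A2) are mutually independent. Given all of these, the $y_n$ are independent with densities $f_{\theta_n}(\cdot\mid z_n)$ relative to a $\sigma$-finite measure, where
$$z_n=A_n'\varphi_n+\sigma e_n,\qquad \sigma>0.$$
The kernels $f_i$ are bounded and measurable.

The quantities $m$, $P$, $\sigma$, $f_i$ and the law of $(a,b)$ do not depend on $d$. For fixed $c_1,\dots,c_{m_0}\in\mathbb R^m$, the optimum to be tracked is
$$x_n^*=A_nc_{\theta_n}.$$
Thus $\theta_n$ changes on time scale $1$ and the levels $A_nc_i$ on time scale $d$. The labels represent initial information and may be trivial.

An *algorithm with $M$ bits* has a state in $\{0,1\}^M$. At time $n$ it outputs an estimate $\hat x_n$, reads $(\varphi_n,y_n)$, and updates its state. The output and update maps are arbitrary measurable functions. They may depend on $n$, $d$, the model, all the labels, and an independent random seed.

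We use three standard facts.

**(F1)** Suppose two laws of a pair $(\xi,o)$ are within $\epsilon$ in total variation, and $E|\xi|^4\le K$ under both. Then the two values of $E|E(\xi\mid o)|^2$ differ by at most $K\epsilon^{1/3}$. To see this, truncate $\xi$ at $\epsilon^{-1/3}$ and write the minimum mean square error as an infimum over bounded estimators.

**(F2)** Let $E|\xi|^4<\infty$ and $\Xi\succeq0$. Let $C_s=\operatorname{Cov}(\xi\mid\mathcal F,\sqrt s\,\Xi^{1/2}\xi+\gamma)$, with $\gamma$ standard normal and independent of $(\xi,\mathcal F)$. Then
$$E\operatorname{tr}(C_0-C_1)=\int_0^1E\operatorname{tr}(C_s\Xi C_s)\,ds.$$
This is the Itô isometry applied to the filtering equation [10, Chap. 8].

**(F3)** If $|\xi|\le K$, its means under two laws differ in squared norm by at most $K$ times their relative entropy (Pinsker's inequality). Hence an extra observation reduces the minimum mean square error by at most $K$ times the conditional information it carries.

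### 2.2 A reduced model

Fix $m\times m$ matrices $q\succeq0$ and $V\succ0$. For $n\in\mathbb Z$, take independent $\omega_n\sim N(0,q)$ and $\zeta_n\sim N(0,V)$. Draw $y_n$ from $f_{\theta_n}(\cdot\mid\omega_n+\zeta_n)$, and put $o_n=(\omega_n,y_n)$. One should think of $\omega_n$ as a prediction of $z_n$, and of $\zeta_n$ as its error. Define
$$g=V^{-1}E(\zeta_0\mid o_n,\ n\in\mathbb Z),\qquad \hat c=E(c_{\theta_0}\mid o_n,\ n<0),$$
$$J(q,V)=Egg',\qquad \Psi(q,V)=E\,\hat c'q\hat c .$$

Let $g^L,\hat c^L,J_L,\Psi_L$ be the versions that use only times $|n|\le L$. Let $J_L^+$ use $\theta_{\pm(L+1)}$ in addition, and let $\Psi_L^+$ use $\theta_{-L-1}$ in addition.

To compute them, put $p_i(y\mid\omega,V)=Ef_i(y\mid\omega+\zeta_0)$. For each $y$, this is smooth in $(\omega,V)$ and is either positive or identically zero. At $(y_n,\omega_n)$ set
$$\ell_n(i)=\frac{p_i}{\sum_jp_j},\qquad \dot\ell_n(i)=\frac{\nabla_\omega p_i}{\sum_jp_j}.$$
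If $\tilde E$ averages over an independent copy $\tilde\theta$ of the chain, then
$$g^L=\frac{\tilde E\big[\dot\ell_0(\tilde\theta_0)\prod_{0<|n|\le L}\ell_n(\tilde\theta_n)\big]}{\tilde E\prod_{|n|\le L}\ell_n(\tilde\theta_n)},\qquad
\hat c^L=\frac{\tilde E\big[c_{\tilde\theta_0}\prod_{-L\le n<0}\ell_n(\tilde\theta_n)\big]}{\tilde E\prod_{-L\le n<0}\ell_n(\tilde\theta_n)}.\tag{2.1}$$
Both denominators are at least $p_0^{2L+1}$.

For $-\frac12\sigma^2I\preceq S\preceq R$, abbreviate $J(S)=J(R-S,S+\sigma^2I)$, and likewise for the other functions. Set
$$\mathcal R(S)=\sum_i\nu_ic_i'Rc_i-\Psi(S),\qquad \iota(S)=\tfrac12\operatorname{tr}(SJ(S)).\tag{2.2}$$

**Lemma 1**
*(i) We have $J_L\preceq J\preceq J_L^+$ and $\Psi_L\le\Psi\le\Psi_L^+$. The gaps tend to zero as $L\to\infty$, uniformly on compact subsets of $\{q\succeq0,V\succ0\}$. The functions $J_L,\Psi_L,J,\Psi$ are continuous.*

*(ii) The map $S\mapsto J(S)$ is nonincreasing and Lipschitz.*

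*Proof* (i) The inequalities follow from Jensen's inequality and the Markov property.

Given the observations in a finite window, $\theta$ is an inhomogeneous Markov chain. Its transition probabilities have the form
$$\frac{P_{ij}\beta_j}{\sum_uP_{iu}\beta_u}\ \ge\ p_0\frac{\beta_j}{\sum_u\beta_u}.$$
The same holds backward in time with $p_0^2$ in place of $p_0$. Hence, given the window, $(\theta_0,\zeta_0)$ and $(\theta_{-L-1},\theta_{L+1})$ are independent up to a total variation error of $2(1-p_0^2)^L$. Now (F1) gives the uniform convergence.

For continuity, write $\omega_n=q^{1/2}\gamma_n$ with $\gamma_n$ standard normal. The law of $(\gamma_n,y_n)_{|n|\le L}$ is continuous in $(q,V)$ in total variation. The expressions (2.1) are continuous in $(\omega,V)$ and have locally bounded fourth moments. So $J_L$ and $\Psi_L$ are continuous, and so are their limits.

(ii) Let $S_2\preceq S_1$ and $V_i=S_i+\sigma^2I$. Couple the two models by $\omega^{(2)}=\omega^{(1)}+\eta$ and $\zeta^{(1)}=\eta+\zeta^{(2)}$, where $\eta_n\sim N(0,S_1-S_2)$. Since $E(V_2^{-1}\zeta_0^{(2)}\mid\zeta_0^{(1)})=V_1^{-1}\zeta_0^{(1)}$, the first score is a conditional expectation of the second. Thus $J(S_1)\preceq J(S_2)$.

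Revealing $\eta_n$ amounts to observing $\zeta_n^{(1)}$ in Gaussian noise with precision $\Xi=V_2^{-1}-V_1^{-1}$. Apply (F2) to $(\zeta^{(1)}_1,\dots,\zeta^{(1)}_k)$. For every $s$, the bound in (i) shows that this sequence is conditionally $\phi$-mixing with coefficients $(1-p_0)^j$. The inequality $|\operatorname{Cov}(\xi,\xi')|\le2\phi^{1/2}\|\xi\|_2\|\xi'\|_2$ [3, Sect. 20] then gives $E|C_s|^2\le Kk$.

Divide by $k$ and let $k\to\infty$. The error covariances $V_i-V_iJ(S_i)V_i$ are ordered, and their traces differ by at most $K|\Xi|$. Hence $|J(S_1)-J(S_2)|\le K|S_1-S_2|$.

This argument only requires $V_i\succeq\frac14\sigma^2I$. Two nearby matrices that are not ordered can therefore both be compared with $S_1-|S_1-S_2|I$. The domain is convex, so the claim follows. □

### 2.3 The limit equation

For bounded measurable $H(t)\succeq0$, the *channel with precision $H$* is
$$dY=Ha\,dt+H^{1/2}dB,$$
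where $B$ is an independent Brownian motion. Let $\mathcal S_t(H)=E\operatorname{Cov}(a(t)\mid b,\ Y(u),u\le t)$. The limit equation is
$$S(t)=\mathcal S_t\big(J(S(\cdot))\big).\tag{2.3}$$
When $a(\cdot)$ is a finite Markov chain, the right side is the error covariance of a Wonham filter whose precision is determined by its own error.

**Lemma 2** *Equation (2.3) has a unique solution. It is continuous and is the limit of the Picard iterates started at $S\equiv0$.*

*Proof* If $H\preceq\tilde H$, the channel with precision $\tilde H$ is equivalent to two independent channels with precisions $H$ and $\tilde H-H$. The second carries at most $K\int_0^t|\tilde H-H|$ nats. So $\mathcal S_t$ is nonincreasing in $H$, and by (F3),
$$|\mathcal S_t(H)-\mathcal S_t(\tilde H)|\le K\int_0^t|H-\tilde H|\,du.\tag{2.4}$$
For general $H$ and $\tilde H$, compare both with $H+|H-\tilde H|I$. Applied to $H1_{[0,s]}$, and combined with (A2), this bound also gives continuity in $t$. Lemma 1(ii) and Picard's argument finish the proof. □

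### 2.4 The algorithm

Fix $\delta>0$ and $L$. Let $I_l=[l\delta,(l+1)\delta)$, and call $\{n:n/d\in I_l\}$ *epoch $l$*.

We first design a filter for one row. Recursively in $l$, define for $t\in I_l$
$$S^\delta(t)=E\operatorname{Cov}(a(t)\mid b,Y_0,\dots,Y_{l-1}),\qquad H^\delta(t)=J_L(S^\delta(t)),$$
and let $Y_l$ be the increment over $I_l$ of the channel with precision $H^\delta$. Given $a$, it is normal with mean $\alpha_l=\int_{I_l}H^\delta a\,dt$ and covariance $\Sigma_l=\int_{I_l}H^\delta dt$.

Let $\pi(\cdot\mid b,Y_0,\dots,Y_{l-1})$ be the posterior law of the path $a$. Its density relative to the law of $a$ given $b$ is proportional to
$$\exp\sum_{j<l}\big(\alpha_j'\Sigma_j^{\dagger}Y_j-\tfrac12\alpha_j'\Sigma_j^{\dagger}\alpha_j\big),$$
where $\dagger$ denotes the pseudoinverse. This defines $\pi$ for all arguments. Its log-density and its mean $\hat a(t)$ are Lipschitz in the $Y_j$, uniformly in the other variables.

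In epoch $l$ the algorithm holds matrices $Z^{(0)},\dots,Z^{(l-1)}\in\mathbb R^{d\times m}$ and proceeds as follows.

1. Form $X_n$, whose $j$th row is $\hat a(n/d)'/\sqrt d$ evaluated at $b_j$ and at the $j$th rows of $\sqrt dZ^{(0)},\dots,\sqrt dZ^{(l-1)}$.
2. Put $\omega_n=X_n'\varphi_n$. Compute $\ell_n$ and $\dot\ell_n$ with $V=S^\delta(n/d)+\sigma^2I$, and truncate the entries of $\dot\ell_n$ at a level $N$.
3. Obtain $g_n$ and $\hat c_n$ from (2.1), centered at $n$. Set them to zero if the window leaves the epoch. Output $\hat x_n=X_n\hat c_n$, which uses only data before time $n$.
4. Starting the epoch with $Z=0$, update with a delay of $L$ steps:
$$Z_{n+1}=Z_n+\mu\big(\varphi_ng_n'+X_nH^\delta(n/d)\big),\qquad\mu=1/d.\tag{2.5}$$
5. At the end of the epoch, project $Z$ on the unit ball and round its entries to multiples of $d^{-3}$. The result is $Z^{(l)}$.

The level $N=N_l(d)\le d$ tends to infinity slowly, as specified in the proof of Lemma 4.

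**Remark 1** The term $\varphi_ng_n'$ is a stochastic gradient of a smoothed log-likelihood. The algorithm stores $O(d)$ numbers and performs $O(d)$ operations per observation, if evaluating a function that does not depend on $d$ counts as one operation.

The denominators in (2.1) are bounded below. So keeping $O(\log d)$ bits of each entry of $Z_n$ and of the recent $\varphi_n,\ell_n,\dot\ell_n$ changes $Z^{(l)}$ and $\hat c_n$ by $o(1)$ in probability. This does not affect the proofs below, and $O(d\log d)$ bits suffice.

## 3 Convergence analysis

**Theorem 1** *Assume (A1)–(A3), and let $\epsilon>0$. One can choose $\delta$, $L$ and the truncation levels so that the algorithm of Sect. 2.4 satisfies*
$$\limsup_{d\to\infty}E|\hat x_{\lfloor td\rfloor}-x^*_{\lfloor td\rfloor}|^2\le\mathcal R(S(t))+\epsilon$$
*for every $t\in(0,T]$ that is not a multiple of $\delta$.*

We first compare the one-row filter with (2.3), and then compare the algorithm with $d$ copies of that filter. Only epochs $l\le T/\delta+1$ are considered. Put
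$$w_\delta=\sup\{E|a(t)-a(s)|^2:\ |t-s|\le2\delta,\ s,t\le T+2\},$$
which tends to zero with $\delta$.

**Lemma 3** *As $\delta\to0$ and $L\to\infty$, uniformly in $t$ and $l$,*
$$S^\delta(t)\to S(t),\qquad I(a;Y_0,\dots,Y_{l-1}\mid b)-\delta\sum_{j<l}\iota(S(j\delta))\to0.$$

*Proof* Let $\bar a$ equal $a(j\delta)$ on $I_j$. If the channel were driven by $\bar a$, its increments would be sufficient statistics. The law of the output given its increments would then be a fixed kernel.

Use that kernel as a reference. The information about $a$ in the output up to time $l\delta$, beyond its increments, is at most the mean relative entropy between the outputs driven by $a$ and by $\bar a$. This equals
$$\tfrac12\int_0^{l\delta} E(a-\bar a)'H^\delta(a-\bar a)\,dt\le Kw_\delta.$$
An unfinished epoch carries at most $K\delta$ more. By (F3),
$$|S^\delta(t)-\mathcal S_t(H^\delta)|\le K(\delta+w_\delta).$$
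Lemma 1, (2.4) and Gronwall's inequality give the first assertion.

The second follows from the same information bound and Duncan's formula [6],
$$I(a;Y(u),u\le t\mid b)=\tfrac12\int_0^t\operatorname{tr}\big(H(u)\mathcal S_u(H)\big)du.\qquad\square$$

**Lemma 4** *Fix $L$, and take $\delta$ so small that $E|Y_l|^2<1$. For suitable truncation levels, the pairs $(a_j,b_j)$ can be extended to independent copies $(a_j,b_j,Y_{0,j},Y_{1,j},\dots)$ of the one-row system such that*
$$E|Z^{(l)}-\mathbf Y_l|^2\to0\quad\text{as }d\to\infty,\tag{3.1}$$
*where $\mathbf Y_l$ has rows $Y_{l,j}'/\sqrt d$. Moreover, the Gram matrix $\Gamma_n$ of $[X_n,\,A_n-X_n]$ satisfies*
$$\max_n\big|\Gamma_n-\operatorname{diag}\big(R-S^\delta(n/d),\,S^\delta(n/d)\big)\big|\to0\quad\text{in probability}.\tag{3.2}$$

*Proof* Suppose (3.1) holds for the epochs before $l$. Since $\hat a$ is bounded and Lipschitz, Hoeffding's inequality and a union bound give (3.2) in epoch $l$. Let $\mathcal F$ be generated by the paths, the labels and all variables from earlier epochs. Throughout the epoch, $X_n$ and $A_n$ are $\mathcal F$-measurable.

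Write $[X_n,A_n-X_n]=O_n\Gamma_n^{1/2}$, where $O_n$ has $2m$ orthonormal columns. Put $\gamma_n=O_n'\varphi_n$. With fresh standard normal vectors $\tilde\gamma_n$, put
$$\tilde\varphi_n=\varphi_n-O_n\gamma_n+O_n\tilde\gamma_n.$$
The $\tilde\varphi_n$ are standard normal and independent of $\mathcal F$ and of all the $g_n$. We have
$$\mu\sum\varphi_ng_n'=\mu\sum O_n\gamma_ng_n'+\mu\sum\tilde\varphi_ng_n'-\mu\sum O_n\tilde\gamma_ng_n'.\tag{3.3}$$

Keep $N$ fixed for now. The last sum has mean square $O(1/d)$. Given $\mathcal F$, the pairs $(\gamma_n,g_n)$ have bounded moments and are geometrically mixing, by (A1). So the first sum, and also $\mu\sum g_ng_n'$, differ from their conditional means by $o(1)$.

The moments $E(\gamma_ng_n'\mid\mathcal F)$ and $E(g_ng_n'\mid\mathcal F)$ depend continuously on the matrices $\Gamma_i$ and $V$ in the window, and on the law of the chain at its start. Indeed, since $\sigma>0$, the law of the $(\gamma_i,y_i)$ is continuous in total variation, and $g_n$ is bounded and continuous in $(\omega,V)$. By (3.2), these moments may be evaluated in the reduced model, up to $o(1)$ and apart from $o(d)$ initial indices.

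In that model, with $S=S^\delta(n/d)$ and $\gamma_n=(\gamma^1,\gamma^2)$, we have $\omega=(R-S)^{1/2}\gamma^1$ and $\zeta=S^{1/2}\gamma^2+\sigma e$. Consequently,
$$E\gamma^1(g^L)'=0,\qquad E\gamma^2(g^L)'=S^{1/2}V^{-1}E\zeta(g^L)'=S^{1/2}J_L(S).$$
There we also have $|\dot\ell_0(i)|\le KE(|\zeta_0|\mid o_0)$. Hence the effect of truncation on these moments vanishes uniformly as $N\to\infty$.

Let $N=N_l(d)\to\infty$ slowly enough that all the preceding errors still vanish. Then, in probability,
$$\mu\sum O_n\gamma_ng_n'-\mu\sum(A_n-X_n)H^\delta(n/d)\to0,\qquad\mu\sum g_ng_n'\to\Sigma_l.$$
The middle sum in (3.3) equals $d^{-1/2}G(\mu\sum g_ng_n')^{1/2}$, where $G$ is a standard normal $d\times m$ matrix independent of $\mathcal F$. Denote its rows by $G_j'$, and define
$$Y_{l,j}=\int_{I_l}H^\delta a_j\,dt+\Sigma_l^{1/2}G_j.$$
By (2.5) and mean-square continuity of $a$, the final value of $Z$ satisfies $|Z-\mathbf Y_l|\to0$ in probability. Since $|\mathbf Y_l|^2\to E|Y_l|^2<1$, projection and rounding give (3.1). □

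*Proof of Theorem 1* By (3.2), the last $L$ observations before $n=\lfloor td\rfloor$, together with $\theta_n$, converge to the reduced model in the sense used above. Expand
$$|\hat x_n-x_n^*|^2=|X_n(\hat c_n-c_{\theta_n})-(A_n-X_n)c_{\theta_n}|^2.$$
Its mean tends to $\sum_i\nu_ic_i'Rc_i-\Psi_L(S^\delta(t))$. Now apply Lemmas 1 and 3. □

## 4 Lower bound

**Theorem 2** *Assume (A1)–(A3). For any sequence of algorithms with $o(d^2)$ bits and any $t>0$,*
$$\liminf_{d\to\infty}E|\hat x_{\lfloor td\rfloor}-x^*_{\lfloor td\rfloor}|^2\ge\mathcal R(S(t)).$$

With Theorem 1, this shows that the optimal asymptotic average error over the first $Td$ steps is exactly $T^{-1}\int_0^T\mathcal R(S(t))\,dt$.

**Remark 2** The proof runs the given algorithm and (2.5) on the same data. We show that a subquadratic record with error covariance $S$ gains at most $\iota(S)$ nats per observation, asymptotically. The recursion (2.5) already gains information at this rate. Gronwall's inequality then shows that the other algorithm cannot get ahead.

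### 4.1 An enlarged record

Take $T\ge t$. By fixing its seed, we may assume that the given algorithm is deterministic. Let $\mathbf a=(a_1,\dots,a_d)$ and $\mathbf b=(b_1,\dots,b_d)$. Let $n_l$ be the first index of epoch $l$, and let $D_l$ be its data.

We construct increasing $\sigma$-fields $\mathcal G_l$. The field $\mathcal G_l$ is generated by:

- the labels $\mathbf b$;
- the states $\theta_{n_j}$, $j\le l$;
- observations $\sqrt{\tau_j}A_{n_j}+G^{(j)}$, $j\le l$, with fresh standard normal matrices $G^{(j)}$;
- messages $W_j$, $j<l$.

The message $W_j$ consists of the state of the given algorithm at the end of epoch $j$, the matrix $Z^{(j)}$, and $E(A_{n_j}\mid\mathcal G_j,D_j)$ rounded to multiples of $d^{-3}$. It is a function of $(\mathcal G_j,D_j)$. It has at most $\bar M$ bits, where $d\le\bar M=o(d^2)$.

Choose integers $r$ and numbers $\tau$, depending on $d$, with
$$\bar M/d\ll r\ll\tau\ll d.$$
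By (F2), we can choose $\tau_l\in[0,\tau]$ successively so that
$$E|\operatorname{Cov}(A_{n_l}\mid\mathcal G_l,D_l)|^2\le K/\tau=o(1/r),\tag{4.1}$$
where the matrix $A_{n_l}$ is regarded as a vector. The revealed states and Gaussian observations carry $O(\tau)=o(d)$ nats per epoch. Hence
$$I(\mathbf a;\mathcal G_l\mid\mathbf b)\le\sum_{j<l}I(\mathbf a;W_j\mid\mathcal G_j)+o(d).\tag{4.2}$$

Now fix an epoch, of length $k\sim\delta d$, and drop its index. Put $A=A_{n_l}$ and
$$\hat A=E(A\mid\mathcal G),\quad U=A-\hat A,\quad\bar U=E(U\mid\mathcal G,D),$$
$$q=\hat A'\hat A,\quad S=E(U'U\mid\mathcal G),\quad\rho=E|\bar U|^2.$$
By (4.1),
$$E|E(UU'\mid\mathcal G,D)|\le\rho+o(1).\tag{4.3}$$
It follows that $E|\hat A'U|^2\le K\rho+o(1)$. Since $A'A\to R$ in mean square,
$$E|U'U-S|\le K\sqrt\rho+o(1),\qquad E|q+S-R|\to0.\tag{4.4}$$

### 4.2 Information gained in one epoch

For $0<\kappa<1$, let $s_n=U'\varphi_n+\kappa\xi_n$, with fresh standard normal $\xi_n$. Put
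$$\bar s_n=E(s_n\mid\mathcal G,D)=\bar U'\varphi_n,\qquad\Lambda=S+\kappa^2I.$$

**Lemma 5** *For fixed $\delta$ and $\kappa$,*
$$I(\mathbf a;W\mid\mathcal G)\le\frac12\sum_nE\,\bar s_n'\Lambda^{-1}\bar s_n+Kk\big(\kappa^2+w_\delta+\kappa^{-4}\rho^{1/4}\big)+o(d).$$

*Proof* All information quantities in this proof are conditional on $\mathcal G$. Let $\Phi$ be the $k\times d$ matrix of regressors. Let $\tilde\omega_n=\hat A'\varphi_n+\kappa\tilde\xi_n$, with fresh standard normal noise, and put $o=(\tilde\omega,y)$. Because $\theta_{n_l}$ is known, $y$ is obtained from $z$ through a channel that is independent of $(\mathbf a,\Phi)$.

*Step 1: information in the data.* We have
$$I(\mathbf a;D)=I(\mathbf a;y\mid\Phi,\tilde\omega)\le I(s;y\mid\tilde\omega)+I(\mathbf a,\Phi;z\mid s,\tilde\omega).$$
Compare the law of $z_n$ with $N(s_n+\tilde\omega_n,\sigma^2I)$. The last term is then at most
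$$\frac1{2\sigma^2}\sum_nE|A_n'\varphi_n-s_n-\tilde\omega_n|^2\le Kk(\kappa^2+w_\delta).$$
The first term is at most $h(s)-h(s\mid o)$, and each $s_n$ has conditional covariance $\Lambda$. Thus
$$I(\mathbf a;D)\le\frac k2E\log\det(2\pi e\Lambda)-h(s\mid o)+Kk(\kappa^2+w_\delta).\tag{4.5}$$

*Step 2: information that the message discards.* Let $\mathbf U=(U^1,\dots,U^r)$ be conditionally independent copies of $U$ given $(\mathcal G,D)$. Conditional independence gives
$$I(\mathbf U;D)\le\bar M+I(\mathbf U;D\mid W)\le\bar M+rI(U;D\mid W).$$
Also $I(\mathbf a;W)=I(\mathbf a;D)-I(\mathbf a;D\mid W)$, and $U$ is a function of $\mathbf a$. Therefore
$$I(\mathbf a;W)\le I(\mathbf a;D)-\frac1rI(\mathbf U;D)+o(d).\tag{4.6}$$

*Step 3: the copies constrain the regressors.* We have
$$I(\mathbf U;D)=I(\mathbf U;\Phi,o)\ge I(\mathbf U,o;\Phi)-I(o;\Phi),$$
and $I(o;\Phi)\le I(\tilde\omega,z;\Phi,\mathbf a)\le Kk/\kappa^2$.

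Let $s_n^j=(U^j)'\varphi_n+\kappa\xi_n^j$, with fresh noises, and let $\mathbf s=(s^1,\dots,s^r)$. Let $\mathcal N_{\mathbf U}$ be the Gaussian density that $\mathbf s$ would have if $\Phi$ were independent of $\mathbf U$.

The quantity $I(\mathbf U,o;\Phi)$ is the mean relative entropy of the law of $\Phi$ given $(\mathbf U,o)$ from the standard normal law. By data processing,
$$I(\mathbf U,o;\Phi)\ge-h(\mathbf s\mid\mathbf U,o)-E\log\mathcal N_{\mathbf U}(\mathbf s).$$
Each $(s^j,o)$ has the law of $(s,o)$, so $h(\mathbf s\mid\mathbf U,o)\le r\,h(s\mid o)$. On substituting this and (4.5) into (4.6), the terms $h(s\mid o)$ cancel:
$$I(\mathbf a;W)\le\frac k2E\log\det(2\pi e\Lambda)+\frac1rE\log\mathcal N_{\mathbf U}(\mathbf s)+Kk(\kappa^2+w_\delta)+o(d).\tag{4.7}$$

*Step 4: evaluation of the Gaussian density.* Let $E_j$ be the $j$th block of $m$ columns of $I_{rm}$. Set
$$u^j=\binom{U^j}{\kappa E_j},\qquad v^j=\binom{U^j-\bar U}{\kappa E_j}.$$
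Append the noises $\xi_n^j$ to $\Phi$ to obtain a standard normal matrix $\tilde\Phi$ with $s^j=\tilde\Phi u^j$. Let $\Pi_j$ project on the columns of $u^1,\dots,u^{j-1}$, and put $\hat u^j=(I-\Pi_j)u^j$. Gram–Schmidt orthogonalization gives
$$-\log\mathcal N_{\mathbf U}(\mathbf s)=\sum_jF(\hat u^j),$$
where
$$F(u)=\frac k2\log\det(2\pi u'u)+\frac12\operatorname{tr}\big[\tilde\Phi u(u'u)^{-1}u'\tilde\Phi'\big].$$

Next,
$$\hat u^j-v^j=(I-\Pi_j)\binom{\bar U}0-\Pi_j\binom{U^j-\bar U}0.$$
For $j\ge2$, the first term has mean square at most $K/(j-1)$, by comparison with the average of $u^1,\dots,u^{j-1}$. In the second term, $\Pi_j$ has rank at most $rm$ and is conditionally independent of $U^j$. Its mean square is therefore at most
$$K\sqrt r\,E|\operatorname{Cov}(A\mid\mathcal G,D)|,$$
which tends to zero by (4.1).

Both $\hat u^j$ and $v^j$ are bounded and contain the block $\kappa I_m$. So, for a constant $K_\kappa$,
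$$|F(\hat u^j)-F(v^j)|\le K_\kappa\big(k+\|\tilde\Phi\|_{\rm op}^2\big)|\hat u^j-v^j|.$$
Since $E\|\tilde\Phi\|_{\rm op}^4=O(d^2)$, we obtain
$$-\frac1rE\log\mathcal N_{\mathbf U}(\mathbf s)=EF(v^1)+o(d).$$

By (4.4), $(v^1)'v^1$ differs from $\Lambda$ by at most $K\rho^{1/4}+o(1)$ in $L^2$. The rows of $\tilde\Phi v^1$ are $s_n^1-\bar s_n$, which have bounded fourth moments. We may thus replace $(v^1)'v^1$ by $\Lambda$ in $EF(v^1)$, at a cost of $Kk\kappa^{-4}\rho^{1/4}+o(d)$. Finally,
$$E(s_n-\bar s_n)'\Lambda^{-1}(s_n-\bar s_n)=m-E\,\bar s_n'\Lambda^{-1}\bar s_n.$$
Substitution in (4.7) proves the lemma. □

### 4.3 Characterization of the local posterior

**Lemma 6** *Given $\kappa,\epsilon>0$, there are $L_0$ and $\rho_0>0$ with the following property for all large $d$. If $\rho+w_\delta\le\rho_0$ and $n$ is more than $2L_0$ steps from the ends of the epoch, then*
$$E\,\bar s_n'\Lambda^{-1}\bar s_n\le E\operatorname{tr}\big(SJ(q,S+\sigma^2I)\big)+\epsilon,\tag{4.8}$$
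$$E|E(x_n^*\mid\mathcal G,D_{<n})|^2\le E\Psi(q,S+\sigma^2I)+\epsilon,\tag{4.9}$$
*where $D_{<n}$ is the part of $D$ that precedes time $n$.*

*Proof* Let $B=[n-L_0,n+L_0]$. Let $\mathcal H$ be generated by $\mathcal G$, the data of the epoch outside $B$, and the two states $\theta_{n\pm(L_0+1)}$. Given $\mathcal H$, the variables $\mathbf a$, $\Phi_B$ and $\theta_B$ are independent, and $\theta_B$ is a Markov bridge.

The two states take $m_0^2$ values, and $UU'\succeq0$. Hence (4.3) and Jensen's inequality give
$$E|E(UU'\mid\mathcal H)|\le m_0^2\rho+o(1).$$
For conditionally independent copies $U^1,U^2$ given $\mathcal H$, it follows that
$$E|(U^1)'U^2|^2=E|E(UU'\mid\mathcal H)|^2\le K\rho+o(1).$$

Let $\chi(\xi)$ be the characteristic function of $\Phi_BU$ given $(\mathcal H,\Phi_B)$, and let $\chi_0(\xi)=\exp(-\frac12\operatorname{tr}\xi S\xi')$. Integrating over $\Phi_B$ and using (4.4), we find
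$$E|\chi-\chi_0|^2=E\Big[e^{-|(U^1-U^2)\xi'|^2/2}-2\chi_0e^{-|U\xi'|^2/2}+\chi_0^2\Big]\le K|\xi|^2\big(\sqrt\rho+o(1)\big).$$

Put $\omega_i=\hat A'\varphi_i$. Then
$$z_i-\omega_i=U'\varphi_i+(A_i-A)'\varphi_i+\sigma e_i.$$
Dropping the middle term for $i\in B$ costs at most $K\sqrt{L_0w_\delta}$ in total variation. After that, $(s_i,z_i-\omega_i)_{i\in B}$ is a linear image of $\Phi_BU$ plus nondegenerate Gaussian noise. Fourier inversion and bounded second moments turn the bound on $\chi-\chi_0$ into closeness in total variation.

Thus the joint law of $(\mathcal H,\Phi_B,\theta_B,s_B,y_B)$ is close to the law in which the $U'\varphi_i$, $i\in B$, are replaced by fresh $N(0,S)$ vectors. For fixed $L_0$ and $\kappa$, the distance tends to zero as $d\to\infty$ and $\rho_0\to0$.

Under the latter law, the window follows the reduced model with parameters $(q,S+\sigma^2I)$ and revealed boundary states. Given $\mathcal G$, those states are within $(1-p_0)^{L_0}$ of stationarity. The conditional mean of $s_n$ is $S$ times the score that defines $J_{L_0}^+$, and $S\Lambda^{-1}S\preceq S$.

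Now $(\mathcal H,\Phi_B,y_B)$ contains $(\mathcal G,D)$. Jensen's inequality, (F1) applied to $\Lambda^{-1/2}s_n$, and Lemma 1(i) give (4.8), on choosing first $L_0$ and then $\rho_0$.

For (4.9), write
$$x_n^*=\hat Ac_{\theta_n}+Uc_{\theta_n}+(A_n-A)c_{\the_n}$$
with $c_{\the_n}=c_{\theta_n}$. The last term has mean square at most $Kw_\delta$. By Cauchy–Schwarz and (4.3), the conditional mean of the middle term has mean square at most $K\rho+o(1)$. For the first term, repeat the preceding argument for $q^{1/2}c_{\theta_n}$, using only observations before $n$ and only the left boundary state. □

### 4.4 Completion of the proof of Theorem 2

Restore the epoch index, and put $v_l=E|U_l|^2$. The message $W_l$ contains a rounded estimate of $A_{n_l}$ with error $v_l-\rho_l+o(1)$. Therefore
$$\rho_l\le v_l-v_{l+1}+K\sqrt{w_\delta}+o(1).\tag{4.10}$$
Summing gives
$$\delta\sum_l\rho_l\le K(\delta+\sqrt{w_\delta})+o(1).$$
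For any fixed $\rho_0$, the proportion of epochs with $\rho_l+w_\delta>\rho_0$ is thus small when $\delta$ is small. In those epochs use the crude bound
$$I(\mathbf a;W_l\mid\mathcal G_l)\le I(\mathbf a;z\mid\Phi,\mathcal G_l)\le Kk.$$
In the other epochs use Lemmas 5 and 6. The $O(L_0)$ indices excluded by Lemma 6 contribute $O(1)$.

Given $\epsilon>0$, choose $\kappa$, then $\rho_0$, and then $\delta$ small. By (4.2), for all large $d$ and all $l$,
$$\frac1dI(\mathbf a;\mathcal G_l\mid\mathbf b)\le\frac\delta2\sum_{j<l}E\operatorname{tr}\big(S_jJ(q_j,S_j+\sigma^2I)\big)+\epsilon.\tag{4.11}$$
We also take $\delta$ small and $L$ large enough that the errors in Lemma 3 are at most $\epsilon$, and that $t$ is not a multiple of $\delta$.

Let $\Delta_l=E|\hat A_l-X_{n_l}|^2$. Since $X_{n_l}$ is $\mathcal G_l$-measurable,
$$S_l=E\big[(A_{n_l}-X_{n_l})'(A_{n_l}-X_{n_l})\mid\mathcal G_l\big]-(\hat A_l-X_{n_l})'(\hat A_l-X_{n_l}).$$
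By (3.2),
$$E|S_l-S(l\delta)|\le\Delta_l+\epsilon+o(1).\tag{4.12}$$
By (4.4), the pair $(q_l,S_l)$ approaches the compact set $\{(R-S,S):0\preceq S\preceq R\}$ in probability. The function $J$ is continuous, and it is Lipschitz on this set. So (4.11) becomes
$$\frac1dI(\mathbf a;\mathcal G_l\mid\mathbf b)\le\delta\sum_{j<l}\big[\iota(S(j\delta))+K\Delta_j\big]+K\epsilon.\tag{4.13}$$

We now bound the same information from below. Let $\pi_l$ be the product over the rows of the laws $\pi$ of Sect. 2.4, evaluated at the labels and at the rows of $\sqrt dZ^{(0)},\dots,\sqrt dZ^{(l-1)}$. It is $\mathcal G_l$-measurable, and $\pi_0$ is the law of $\mathbf a$ given $\mathbf b$. Hence
$$I(\mathbf a;\mathcal G_l\mid\mathbf b)=E\log\frac{d\pi_l}{d\pi_0}(\mathbf a)+E\,\mathrm{KL}\big(\operatorname{Law}(\mathbf a\mid\mathcal G_l)\,\|\,\pi_l\big).$$
By (3.1) and the Lipschitz property of the log-density, the first term divided by $d$ tends to $I(a;Y_0,\dots,Y_{l-1}\mid b)$.

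Because $\pi_l$ is a product measure, the second term is at least the sum of the relative entropies of the rows. By (F3), it is at least $d\Delta_l/K$. Lemma 3 now gives
$$\frac1dI(\mathbf a;\mathcal G_l\mid\mathbf b)\ge\delta\sum_{j<l}\iota(S(j\delta))+\frac{\Delta_l}K-2\epsilon.\tag{4.14}$$

Comparison of (4.13) and (4.14) yields
$$\Delta_l\le K\delta\sum_{j<l}\Delta_j+K\epsilon,$$
where $K$ does not depend on $\epsilon,\kappa,\delta$ or $L$. By Gronwall's inequality, $\Delta_l\le K\epsilon$ for every $l$.

Let $l$ be the epoch containing $n=\lfloor td\rfloor$. By (4.12), (4.10) and continuity of $S(\cdot)$, both $\rho_l$ and $E|S_l-S(t)|$ become arbitrarily small as $d\to\infty$ and then $\epsilon,\delta\to0$.

The estimate $\hat x_n$ is a function of $(\mathcal G_l,D_{<n})$. Its error is therefore at least
$$E|x_n^*|^2-E|E(x_n^*\mid\mathcal G_l,D_{<n})|^2.$$
The first term equals $\sum_i\nu_ic_i'Rc_i$. By (4.9), (4.4) and continuity of $\Psi$, the second is at most $\Psi(S(t))$ up to an arbitrarily small error. □

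## 5 Example and discussion

### 5.1 Two-time-scale regression

We return to the regression of [18, Sect. 6.1]. Take $m=m_0\ge2$, let $c_i$ be the $i$th unit vector, and let $f_i(\cdot\mid z)$ be the $N(z_i,\sigma^2)$ density. Then $x_n^*$ is column $\theta_n$ of $A_n$, and $y_n$ equals $\varphi_n'x_n^*$ plus noise of variance $2\sigma^2$. The score has coordinates
$$g_i=\Pr(\theta_0=i\mid o)\,\frac{y_0-\omega_{0,i}}{S_{ii}+2\sigma^2}.\tag{5.1}$$
So (2.5) is a bank of LMS-type recursions, weighted by the smoothing probabilities of the regimes.

**(A4)** $P$ is doubly stochastic and its rows are not all equal. The vector $a(t)$ is uniform on $\{-1,1\}^m$ and is redrawn independently at the times of a Poisson process of rate $\lambda\ge0$.

Here $R=I$, and $\lambda=0$ gives fixed levels, as in [18]. Let $\mathbf 1$ be the vector of ones. The averaged optimum $A_n\mathbf 1/m$, even if known exactly, has tracking error $1-1/m$.

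**Theorem 3** *Consider this regression under (A1)–(A4).*

*(i) With trivial labels, $I-S(t)$ is a multiple of $\mathbf 1\mathbf 1'$ for all $t$ and $\lambda$. Every sequence of algorithms with $o(d^2)$ bits has asymptotic error at least $1-1/m$ at time $\lfloor td\rfloor$.*

*(ii) We have $\mathcal R(0)<1-1/m$. With trivial labels and $\lambda=0$, the unrestricted Bayes estimator has average error at most $\mathcal R(0)$ over the first $Td$ steps, as $d\to\infty$ and then $T\to\infty$.*

*(iii) With $b=a(0)$, the limit $S_\infty(\lambda)=\lim_{t\to\infty}S(t)$ exists and tends to $0$ as $\lambda\to0$. There is $\lambda_c\in(0,\infty)$ such that $I-S_\infty(\lambda)$ is a multiple of $\mathbf 1\mathbf 1'$ for $\lambda>\lambda_c$, and is not for $\lambda<\lambda_c$.*

*Proof* In this proof, $K$ does not depend on $T$ or $\lambda$.

(i) Suppose $I-S=u\mathbf 1\mathbf 1'$. Then the coordinates of $\omega_n$ coincide, as do the $S_{ii}$, so the law of $o_n$ does not depend on $\theta_n$. Hence $\hat c=\mathbf 1/m$, and (5.1) gives
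$$J(S)=\frac{\mathbf 1\mathbf 1'}{m^2(1-u+2\sigma^2)}.$$
A channel with such a precision observes only $\mathbf 1'a$. By exchangeability, its filter has equal coordinates. So paths of this form are preserved by the map in (2.3), and by (2.4) its unique fixed point has this form. Finally $\mathcal R(S)=1-u$, and $S\succeq0$ forces $u\le1/m$.

(ii) We have $\mathcal R(0)=1-E|\hat c|^2$ and $E\hat c=\mathbf 1/m$. At $S=0$, the posterior vector of $\theta_{-1}$ given $o_{-1}$ has the whole simplex as its support. Its image under $P'$ is not constant, so neither is $\hat c$. Thus $E|\hat c|^2>1/m$.

Let $\hat x_n$ be the Bayes estimator, and let $\hat x_n^\circ$ be the Bayes estimator that also knows $A_0$. Put $i_n=I(A_0;y_n\mid\varphi_n,\text{earlier data})$. By the chain rule, $\sum_ni_n\le md\log2$.

The two conditional means of $y_n$ are $\varphi_n'\hat x_n$ and $\varphi_n'\hat x_n^\circ$. By Pinsker's inequality and (F1),
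$$E|\hat x_n-\hat x_n^\circ|^2=E|\varphi_n'(\hat x_n-\hat x_n^\circ)|^2\le Ki_n^{1/6}.$$
The average of this excess error is at most $KT^{-1/6}$. Theorem 1 with $b=a(0)$, for which $S\equiv0$, shows that $\hat x_n^\circ$ has asymptotic average error at most $\mathcal R(0)$.

(iii) Suppose $H(\cdot)$ is nonincreasing. Revealing $a(u)$, and using stationarity and the Markov property, gives
$$\mathcal S_{t+u}(H)\succeq\mathcal S_t(H(\cdot+u))\succeq\mathcal S_t(H).$$
By Lemma 1(ii), every Picard iterate is then nondecreasing in $t$, and so is $S$. Thus $S_\infty$ exists.

A time change replaces $(\lambda,J)$ by $(1,J/\lambda)$. Comparing the iterates shows that $S_\infty(\lambda)$ is nondecreasing in $\lambda$. Hence the rates for which $I-S_\infty$ is a multiple of $\mathbf 1\mathbf 1'$ form an upward-closed set. It remains to consider small and large $\lambda$.

At $S=0$, the smoothing probabilities in (5.1) are positive and the residuals $y_0-\omega_{0,i}$ take every sign pattern. So $J(0)\succ0$. For some $h>0$ and all small $\epsilon$, we then have $J(S)\succeq hI$ whenever $|S|\le\epsilon$.

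For $t\le\lambda^{-1/2}$, estimate $a(t)$ by $a(0)$. For larger $t$, average the channel output over the last $\lambda^{-1/2}$ time units. This gives $\sup_t|\mathcal S_t(hI)|\le K\sqrt\lambda$. For small $\lambda$, all Picard iterates therefore satisfy $|S|\le\epsilon$.

For large $\lambda$, let $\Pi=\mathbf 1\mathbf 1'/m$, $q=I-S$ and $v=\operatorname{tr}((I-\Pi)q)$. With $\eta=\sigma^2/4$,
$$q\preceq(1+\eta)\Pi q\Pi+(1+\eta^{-1})vI.$$
If $v$ is small, Lemma 1(ii) and the computation in (i) give
$$J(S)\preceq K\mathbf 1\mathbf 1'+KvI.$$
For other $v$ this holds because $J$ is bounded.

Now improve the filter by giving it independent channels with these two precisions, and the time of the last redraw before $t$. If a redraw has occurred, the first channel alone yields a conditional mean with equal coordinates. The second channel matters only after that redraw. By (F3),
$$v(t)\le Ke^{-\lambda t}+K\int_0^te^{-\lambda(t-u)}v(u)\,du.$$
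Hence $v(t)\le Ke^{(K-\lambda)t}$, which tends to zero when $\lambda>K$. □

**Remark 3** If every $c_i$ equals a fixed vector $c$, then $\mathcal R(S)=c'Sc$. Take $c\perp\mathbf 1$ in Theorems 1 and 2, and let $d\to\infty$ and then $t\to\infty$. Above $\lambda_c$, no subquadratic-memory algorithm estimates any difference of levels better than the zero estimator, even though it started with the true levels. Below $\lambda_c$, SA retains knowledge of some difference.

The failure of on-line gradient descent to break a symmetry in $O(d)$ steps is known in other models [2]. Part (i) establishes such a failure for every subquadratic-memory algorithm.

### 5.2 Discussion and extensions

The theorems also cover purely slow jumps. With $m=m_0=1$ and Gaussian regression noise of variance $2\sigma^2$, we have $J(S)=1/(S+2\sigma^2)$. If the coordinates are independent finite Markov chains, the exact Bayes filter has exponentially many states. By Theorems 1 and 2, a bank of $d$ scalar filters driven by LMS innovations is asymptotically as good as any approximation to it that fits in $o(d^2)$ bits.

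The results have several limits. The algorithm needs the statistical model, though not the realized levels. The limit $d\to\infty$ is taken at fixed $t$, so nothing is claimed for horizons such as $d\log d$, or for memory equal to a fixed multiple of $d^2$. The proofs use Gaussian regressors. Independence of the rows is used in Lemma 4 and in (4.14), whereas Lemma 5 needs it only for the concentration of $A'A$. Dependent coordinates and correlated regressors, such as tapped delay lines, remain to be treated.
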